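# Minimum-Norm versus Minimum-Curvature Selection in Tikhonov-Regularized Second-Order Primal-Dual Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which saddle point a Tikhonov-regularized second-order primal-dual system selects when its extrapolation parameter lies below the range of the usual Lyapunov analysis. The damping, time-scaling, extrapolation and regularization coefficients are $\alpha/t$, $t^\beta$, $\theta t$ and $c/t^r$. The problem is smooth and convex-concave, with a bilinear coupling of full rank. Trajectories carry a fast rotation of radius $O(t^{-\kappa})$, where $\kappa=\alpha+\beta+1-1/\theta$, and this rotation acts as a second regularizer. If $r<2\kappa$, every trajectory converges to the minimum-norm saddle point. If $r>2\kappa$ and the coupling has distinct singular values, bounded trajectories approach the saddle points that minimize a weighted trace of the Hessian. At $r=2\kappa$, the limit minimizes the sum of the two penalties. The weights are adiabatic invariants of the trajectory, and they vanish simultaneously only for a null set of initial data. Explicit examples show that the threshold $2\kappa$ is sharp. In one of them the origin is a saddle point, yet almost every trajectory tends to infinity.

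## 1 Introduction

Second-order dynamical systems are a standard model of accelerated optimization methods. When a problem has many solutions, a vanishing Tikhonov term is commonly added to choose among them. For the minimization of a convex function $f$, Attouch et al. [2] added such a term to the equation of Su et al. [1] and obtained

$$\ddot x(t)+\frac{\alpha}{t}\dot x(t)+\nabla f(x(t))+\epsilon(t)x(t)=0. \tag{AVD$_{\alpha,\epsilon}$}$$

A rapidly decaying $\epsilon$ preserves the accelerated rate, while a slowly decaying one favors the minimizer of least norm.

This paper concerns the convex-concave bilinear saddle point problem

$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}\ \mathcal L(x,y):=f(x)+\langle Kx,y\rangle-g(y), \tag{1.1}$$

with saddle point set $\Omega$, and the system of Zhang and Zhang [7]:

$$\begin{cases}
\ddot x+\alpha(t)\dot x+\beta(t)\big(\nabla f(x)+K^*(y+\theta t\dot y)+\epsilon(t)x\big)=0,\\
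\ddot y+\alpha(t)\dot y+\beta(t)\big(\nabla g(y)-K(x+\theta t\dot x)+\epsilon(t)y\big)=0.
\end{cases}\tag{GTRD}$$

We take $\alpha(t)=\alpha/t$, $\beta(t)=t^\beta$ and $\epsilon(t)=c/t^r$.

For $\epsilon\equiv0$, rates for the primal-dual gap were obtained by Zeng et al. [3] and He et al. [4]. He and Fang [5] proved that the trajectories converge when $\beta=0$ and $1/(\alpha-1)\le\theta\le1/2$.

For a regularized system with slow damping, Sun et al. [6] proved convergence to the minimum-norm saddle point $\operatorname{Proj}_\Omega0$ under a localization condition on the trajectory. Zhang and Zhang [7] treated (GTRD) using a condition on the path of regularized saddle points, together with compatibility conditions $(\mathcal K_1)$–$(\mathcal K_3)$ on the coefficients. For our coefficients, $(\mathcal K_3)$ always holds, $(\mathcal K_2)$ reads $\theta\le1/(\beta+2)$, and the first condition reads

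$$\theta\ge\frac1{\alpha-1}. \tag{$\mathcal K_1$}$$

More recently, Li and Xiao proved minimum-norm selection without localization for a mixed-order system [8], and for a Hessian-damped system with $1/(\alpha-1)<\theta<1/2$ [9].

The parameter $\theta$ does not appear in the regularized problem. One might therefore expect that violating $(\mathcal K_1)$ affects only the speed or the stability of the system. We ask whether it can also change the limit.

> *Which saddle point does (GTRD) select when $(\mathcal K_1)$ fails?*

Set $\kappa=\alpha+\beta+1-1/\theta$, and let $u_1,\dots,u_m$ be the right singular vectors of $K$. For weights $I=(I_1,\dots,I_m)\in[0,\infty)^m$, define the curvature penalty

$$S_I(x):=\frac14\sum_{j=1}^m I_j\,\langle\nabla^2f(x)u_j,u_j\rangle. \tag{1.2}$$

Under Assumption 2.1 below, we prove the following.

1. **Rates.** Along every trajectory the primal-dual gap is $O(t^{-\min\{r,2\kappa\}})$ (Theorem 3.1).

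2. **Minimum-norm selection.** If $r<2\kappa$, every trajectory converges to $\operatorname{Proj}_\Omega0$. No localization or path condition is needed (Theorem 4.1).

3. **Curvature selection.** Let $r\ge2\kappa$, and let $K$ have distinct singular values. Each trajectory determines weights $I$ through an explicit limit. If $r=2\kappa$, it converges to the minimizer of $\frac c2\|x\|^2+S_I(x)$ over $\Omega$. If $r>2\kappa$ and the trajectory is bounded, its cluster points minimize $S_I$ over $\Omega$. This includes the unregularized system (Theorem 4.2).

4. **Genericity and sharpness.** One has $I\ne0$ for almost every initial condition (Theorem 4.3). Minimum-norm selection holds for all admissible problems if and only if $r<2\kappa$ (Corollary 5.1).

The mechanism comes from mechanics. The extrapolation terms form a skew-symmetric force proportional to the velocity, like a growing magnetic field. The trajectory rotates about a slowly moving guiding center. This center feels the average of $f$ over the rotation, which is approximately $f+t^{-2\kappa}S_I$.

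Several ingredients have precedents. Guiding centers, adiabatic invariants and effective potentials are classical [10, 11]. A preference for flat minimizers is known for gradient methods with label noise [12, 13] and for oscillating discrete methods [14, 15]. An implicit gradient regularization by momentum in min-max games is studied in [16]. Our dual energy uses the idea behind Zames–Falb multipliers [17], and the proof of Theorem 4.3 uses the standard iteration for approximate slow manifolds [18]. The number $\alpha+1-1/\theta$ also occurs in the first-order reformulation in [9]. To our knowledge, neither curvature selection nor the threshold $r=2\kappa$ has been identified for primal-dual dynamics. Our results are global and concern fixed parameters. They require neither a growth condition at $\Omega$ nor that $\Omega$ be a manifold.

Section 2 introduces the guiding-center variables. Section 3 constructs a Lyapunov function and derives the rates. Section 4 identifies the limits, Section 5 gives examples, and Section 6 concludes.

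## 2 Preliminaries and Guiding-Center Variables

### 2.1 Properties of the Saddle Point Problem

The following assumption is in force throughout.

**Assumption 2.1.**

(a) The functions $f$ and $g$ are convex and $C^\infty$, and each of their derivatives of order at least two is bounded. The matrix $K\in\mathbb R^{m\times n}$ has rank $m\geq1$, and $\Omega\ne\emptyset$.

(b) The initial time is $t_0=1$, and

$$\beta\ge0,\qquad \alpha>\beta+3,\qquad \frac1{\alpha+\beta+1}<\theta<\frac1{\alpha-1}.$$

Either $c,r>0$, or $\epsilon\equiv0$, in which case we put $c=0$ and $r=+\infty$. Finally,

$$\nu:=\min\{r,2\kappa\}<\beta+2 .$$

Full column rank is covered by exchanging $(x,f,K)$ with $(y,g,-K^*)$. The lower bound on $\theta$ means $\kappa>0$. The condition on $\nu$ holds whenever $t^2\beta(t)\epsilon(t)\to\infty$, which is assumed in the selection results of [7]. The vector field of (GTRD) is smooth, and it is globally Lipschitz in the state on compact time intervals. Hence every initial condition gives a unique global smooth solution.

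Saddle points are characterized by $\nabla f(x^*)+K^*y^*=0$ and $\nabla g(y^*)=Kx^*$, and they form a product set. Since $K^*$ is injective, $\Omega=X^*\times\{y^*\}$ with $X^*$ closed and convex. Fix $z^*=(x^*,y^*)\in\Omega$, write $z=(x,y)$, and set

$$f_0(x)=\mathcal L(x,y^*)-\mathcal L(z^*),\qquad g_0(y)=\mathcal L(z^*)-\mathcal L(x^*,y),\qquad G(z)=f_0(x)+g_0(y).$$

These functions are convex and nonnegative, and $G$ is the primal-dual gap. If $L>0$ is a Lipschitz constant of $\nabla G$, then

$$X^*=\{x: f_0(x)=0,\ Kx=Kx^*\},\qquad \|\nabla G\|^2\le2LG. \tag{2.1}$$

With the skew-symmetric operator $J(x,y)=(K^*y,-Kx)$, we have

$$(\nabla_x\mathcal L,-\nabla_y\mathcal L)(z)=\nabla G(z)+J(z-z^*). \tag{2.2}$$

Let $P$ be the orthogonal projection onto $E=\operatorname{ran}J=\operatorname{ran}K^*\times\mathbb R^m$, let $N=\mathrm{Id}-P$, and let $J^\dagger$ be the pseudoinverse of $J$. We identify $\ker J$ with $\ker K$, so that $Nz=Nx$. Subscripts $x$ and $y$ denote the two components of a vector. Note that $\|x\|^2-\|Nx\|^2$ is constant on $X^*$.

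Choose orthonormal singular vectors with $Ku_j=\sigma_j\tilde u_j$ and $K^*\tilde u_j=\sigma_ju_j$. Let $P_j$ be the orthogonal projection onto the plane $E_j$ spanned by $(u_j,0)$ and $(0,\tilde u_j)$. On this plane, $e^{-\tau J}$ is a rotation with angular speed $\sigma_j$.

**Lemma 2.1.** *The function $S_I$ is nonnegative, bounded and Lipschitz on $\mathbb R^n$. Its restriction to $X^*$ is convex.*

*Proof.* The first claims follow from Assumption 2.1(a). On $X^*$ both $f_0$ and $\nabla f_0$ vanish, so

$$\langle\nabla^2f(x)u_j,u_j\rangle=\lim_{\tau\to0}2\tau^{-2}f_0(x+\tau u_j).$$

A pointwise limit of convex functions is convex. ∎

### 2.2 Guiding-Center Variables and Auxiliary Results

Put $t=e^{\theta s}$, and let a prime denote $\mathrm d/\mathrm ds$. Define

$$a=\theta(\alpha-1),\quad b=\theta(\beta+2),\quad k=\theta\kappa=a+b-1,\quad \gamma=\theta\nu,$$

$$B=\theta^2e^{bs},\qquad \delta=e^{-\gamma s}=t^{-\nu}.$$

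The letter $C$ denotes constants that may depend on the trajectory but not on $s$. Assumption 2.1 gives

$$0<k<b<a<1,\qquad \gamma<b,\qquad \gamma\le2k,\qquad \epsilon+B^{-1}\le C\delta. \tag{2.3}$$

The system (GTRD) becomes

$$z''+az'+B\big(h+J(z-z^*+z')\big)=0,\qquad h:=\nabla G(z)+\epsilon z. \tag{2.4}$$

Define the rotating part $\eta$, the guiding center $\bar z=(\bar x,\bar y)$, and the two components of $\bar z-z^*$ by

$$\eta=-B^{-1}J^\dagger z',\qquad \bar z=z-\eta,\qquad v=P(\bar z-z^*),\qquad w=N(\bar z-z^*).$$

Thus $z=z^*+w+v+\eta$.

**Lemma 2.2.** *Every trajectory satisfies*

$$w''+aw'+BNh=0,\qquad v'=-v-J^\dagger h+k\eta,\qquad \eta'=-BJ\eta-v', \tag{2.5}$$

*and $\|\eta\|^2\le Ce^{-\min\{2k,b\}s}$. In particular, $\|\eta\|^2\le C\delta$, and $\|\eta\|^2=o(\delta)$ if $r<2\kappa$.*

*Proof.* Applying $N$ to (2.4) gives the first equation. Applying $J^\dagger$ gives

$$\eta'=-(a+b)\eta+J^\dagger h+v+\eta+Pz'.$$

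The other two equations follow because $Pz'=v'+\eta'=-BJ\eta$.

For the bound, put $\tilde z=z-z^*$ and $Q=\frac1{2B}\big(\|\tilde z+z'\|^2+(1-a)\|\tilde z\|^2\big)$. By (2.4), the skew-symmetry of $J$, and $1-a=b-k$,

$$\begin{aligned}
Q'&=-bQ+\frac{1-a}{B}\big(\|\tilde z+z'\|^2-\|\tilde z\|^2\big)-\langle h,\tilde z+z'\rangle\\
&\le(b-2k)Q-\langle h,\tilde z+z'\rangle .
\end{aligned}$$

Convexity gives $\langle h,\tilde z\rangle\ge-\frac\epsilon2\|z^*\|^2$. Hence $W=Q+G(z)+\frac\epsilon2\|z\|^2$ satisfies

$$W'\le(b-2k)_+W+\tfrac\epsilon2\|z^*\|^2 .$$

Since $\epsilon$ is integrable in $s$, we obtain $W\le Ce^{(b-2k)_+s}$. Finally, $\|\eta\|^2\le CB^{-2}\|z'\|^2\le CW/B$. ∎

The energy $W$ is of the type used in [3, 4, 7]. When $2k<b$, its bound grows and does not show that the gap tends to zero. To go further we must average over the rotation.

Let $\mathcal P_j$ be the space of homogeneous polynomials of degree $j\ge1$ on $E$, with any fixed norm. For $A\in\mathcal P_j$, put

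$$\mathcal DA(\zeta)=-\langle\nabla A(\zeta),J\zeta\rangle,\qquad \mathsf MA(\zeta)=\lim_{T\to\infty}\frac1T\int_0^TA(e^{-\tau J}\zeta)\,\mathrm d\tau .$$

**Lemma 2.3.**

(i) *We have $\mathcal D\mathsf M=\mathsf M\mathcal D=0$, and $\mathsf M=0$ on $\mathcal P_1$.*

(ii) *Let $A(s)\in\mathcal P_j$ and $\xi(s)\in E$ be $C^1$, with $\xi'=-BJ\xi+\varphi$. There is a $C^1$ function $\chi$ such that $|\chi|\le CB^{-1}\|A\|\|\xi\|^j$ and*

$$\big|\chi'-(A-\mathsf MA)(\xi)\big|\le\frac CB\Big((\|A\|+\|A'\|)\|\xi\|^j+\|A\|\|\xi\|^{j-1}\|\varphi\|\Big). \tag{2.6}$$

(iii) *If the $\sigma_j$ are distinct, then for every symmetric matrix $H$,*

$$\mathsf M\langle H\zeta,\zeta\rangle=\frac12\sum_j\operatorname{tr}(P_jH)\|P_j\zeta\|^2,\qquad \mathsf M\langle P_j\zeta,J^\dagger H\zeta\rangle=0 .$$

*Proof.* The operator $\mathcal D$ is skew-adjoint for the $L^2$ product on the unit sphere of $E$, and $\mathsf M$ is the orthogonal projection onto its kernel. This kernel is trivial on $\mathcal P_1$ because $J$ is invertible on $E$. This proves (i).

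For (ii), let $\hat A=\mathcal D^\dagger A$, so that $\mathcal D\hat A=A-\mathsf MA$. The function $\chi=B^{-1}\hat A(\xi)$ satisfies

$$\chi'=\mathcal D\hat A(\xi)-b\chi+B^{-1}\hat A'(\xi)+B^{-1}\langle\nabla\hat A(\xi),\varphi\rangle .$$

For (iii), the time average of $e^{\tau J}PHPe^{-\tau J}$ is symmetric and commutes with $J$. It therefore preserves the eigenspaces $E_j$ of $J^2$ and is scalar on each of them. The scalar is $\frac12\operatorname{tr}(P_jH)$. Both formulas follow, the second because $J^\dagger$ is skew-symmetric. ∎

## 3 Asymptotic Convergence

This section builds an energy for the guiding center. It omits the kinetic energy of the rotation and includes the effective potential that the rotation creates.

### 3.1 The Energy and Its Oscillatory Terms

Set

$$H=\nabla^2G(\bar z),\qquad \rho=\nabla G(z)-\nabla G(\bar z),\qquad \omega=k\eta-J^\dagger(\rho+\epsilon z),$$

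$$p=Kv_x,\qquad q=v_y=\bar y-y^*,\qquad \mu=-(KK^*)^{-1}K\nabla f_0(\bar x).$$

The second equation in (2.5) reads $v'=-v-J^\dagger\nabla G(\bar z)+\omega$. In components,

$$p'=-p+\nabla g_0(\bar y)+K\omega_x,\qquad q'=-q+\mu+\omega_y. \tag{3.1}$$

Introduce memory variables $\tilde p$ and $\phi$, both zero at $s=0$, by

$$\tilde p'=-\tilde p+\nabla g_0(\bar y),\qquad \phi'=-\phi+\langle q,\nabla g_0(\bar y)\rangle-g_0(\bar y). \tag{3.2}$$

Put $\Delta=g_0(\bar y)+\phi-\langle q,\tilde p\rangle$ and $\ell=p-\tilde p$. Then $\ell'=-\ell+K\omega_x$. For every $\xi\in\mathbb R^m$, convexity and $g_0\ge0$ give

$$\langle\xi,\tilde p(s)\rangle-\phi(s)=\int_0^se^{\tau-s}\big[g_0(\bar y)+\langle\nabla g_0(\bar y),y^*+\xi-\bar y\rangle\big](\tau)\,\mathrm d\tau\le g_0(y^*+\xi).$$

Taking $\xi=0$ and $\xi=q(s)$ shows that $\phi\ge0$ and $\Delta\ge0$. Consequently, the following functions are nonnegative:

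$$\begin{aligned}
\mathcal E_1&=f_0(\bar x)+\frac1{2B}\big(\|w'+bw\|^2+b(a-b)\|w\|^2\big),\\
\mathcal E_2&=b\,g_0(\bar y)+(1-b)\Delta+\phi,\\
\Lambda&=\delta+\mathcal E_1+\mathcal E_2+\epsilon\|Nx\|^2+\|v\|^2+\|\ell\|^2 .
\end{aligned}$$

We measure errors by $\Lambda$, which is not yet known to be bounded. From (2.3), Lemma 2.2 and $\|Pz\|\le C+\|v\|$, we obtain $\epsilon\|z\|\le C\sqrt{\delta\Lambda}$. Taylor's formula then gives

$$\begin{gathered}
\rho=H\eta+O(\delta),\qquad h=\nabla G(\bar z)+H\eta+O(\sqrt{\delta\Lambda}),\\
\omega=(k-J^\dagger H)\eta+O(\sqrt{\delta\Lambda}).
\end{gathered}\tag{3.3}$$

Together with (2.1) and (2.5), this yields

$$\begin{gathered}
\|\nabla G(\bar z)\|+\|h\|+\|v'\|+\|\ell'\|\le C\sqrt\Lambda,\\
\|w\|+\|w'\|+\|\bar z'\|\le C\sqrt{B\Lambda},\qquad \|w''\|\le CB\sqrt\Lambda .
\end{gathered}\tag{3.4}$$

**Definition 3.1.** A scalar function is *negligible* if it equals $\chi'+\chi_1$, where $\chi\in C^1$ and $|\chi|+|\chi_1|\le C\sqrt\delta\,\Lambda$. We write $\simeq$ and $\preceq$ for equality and inequality up to a negligible function. A $C^1$ vector function $A$ is *slow* if

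$$\|A\|\le C\sqrt\Lambda,\qquad \|A'\|\le C\sqrt B\,(\sqrt\Lambda+\Lambda).$$

By (3.4), the functions $v$, $\ell$, $\tilde p$, $\mu$ and $\nabla G(\bar z)$ are slow. A slow function remains slow after multiplication by a matrix function of $\bar z$ that is bounded and has bounded derivative.

**Lemma 3.1.**

(i) *If $A$ is slow, then $\langle A,\eta\rangle$, $\langle A,\rho\rangle$ and $\langle A,\omega\rangle$ are negligible.*

(ii) *If $A\in\mathcal P_2$ is a bounded $C^1$ function of $\bar z$ with bounded derivative, then $A(\eta)\simeq\mathsf MA(\eta)$.*

*Proof.* Apply Lemma 2.3(ii) with $\xi=\eta$ and $\varphi=-v'$. For the linear form $\langle A,\cdot\rangle$ in (i) and the quadratic form in (ii), the errors are respectively at most

$$\frac CB\Big(\sqrt{B\delta}\,(\sqrt\Lambda+\Lambda)+\Lambda\Big)\qquad\text{and}\qquad \frac CB\Big((1+\sqrt{B\Lambda})\delta+\sqrt{\delta\Lambda}\Big).$$

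Since $\delta\le\min\{1,\Lambda\}$, both are $O(B^{-1/2}\Lambda)$, hence $O(\sqrt\delta\Lambda)$. The statements about $\rho$ and $\omega$ follow from (3.3). ∎

The term $\langle\rho,w'\rangle$ needs separate treatment, because the bound on $w'$ contains the large factor $\sqrt B$. For $j\ge2$, define

$$\Psi_j(x,\zeta)=\mathsf M\Big[\frac1{j!}D^jf(x)[\zeta_x,\dots,\zeta_x]\Big],\qquad \Psi=\Psi_2\ge0 .$$

If the $\sigma_j$ are distinct, Lemma 2.3(iii) gives

$$\Psi(x,\zeta)=\frac14\sum_j\|P_j\zeta\|^2\langle\nabla^2f(x)u_j,u_j\rangle. \tag{3.5}$$

**Lemma 3.2.** *There is a function $\Theta$ with $|\Theta|\le C\|\eta\|^2$ such that*

$$\langle\rho,w'\rangle\simeq\big(\Psi(\bar x,\eta)\big)'+\Theta .$$

*If the $\sigma_j$ are distinct, one can take $\Theta=2k\Psi(\bar x,\eta)$.*

*Proof.* Choose an integer $j_0\ge2$ with $(j_0-1)\gamma\ge b$. Taylor's formula gives

$$\langle\rho,w'\rangle=\sum_{j=1}^{j_0}A_j(\eta)+O\big(\delta^{(j_0+1)/2}\sqrt{B\Lambda}\big),\qquad A_j(\zeta)=\frac1{j!}D^{j+1}f(\bar x)[w',\zeta_x,\dots,\zeta_x].$$

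The remainder is $O(\delta\sqrt\Lambda)$ and is negligible.

*The term $j=1$.* Here $A_1(\eta)=\langle Hw',\eta\rangle$. Let $\chi=-B^{-1}\langle Hw',J^\dagger\eta\rangle$, which is $O(\sqrt\delta\Lambda)$. By (2.5),

$$\chi'=A_1(\eta)+\langle Nh,HJ^\dagger\eta\rangle-(a+b)\chi-B^{-1}\langle H'w',J^\dagger\eta\rangle+B^{-1}\langle Hw',J^\dagger v'\rangle .$$

The last three terms are $O(\sqrt\delta\Lambda)$ by (3.4). Using (3.3) and Lemma 3.1(i), we get

$$A_1(\eta)\simeq-\langle NH\eta,NHJ^\dagger\eta\rangle .$$

The quadratic form on the right is $\mathcal D$ applied to $\frac12\|NHJ^\dagger\zeta\|^2$. Its mean is therefore zero, and Lemma 3.1(ii) gives $A_1(\eta)\simeq0$.

*The terms $j\ge2$.* By (3.4), $\|A_j\|\le C\sqrt{B\Lambda}$ and $\|A_j'\|\le CB(\sqrt\Lambda+\Lambda)$. The errors in Lemma 2.3(ii) are thus at most

$$C\delta(\sqrt\Lambda+\Lambda)+CB^{-1/2}\Lambda\le C\sqrt\delta\Lambda .$$

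Since $\mathcal D\Psi_j=0$ and $\bar x'=w'+v_x'$, it follows that

$$A_j(\eta)\simeq\langle\nabla_x\Psi_j,w'\rangle=\big(\Psi_j(\bar x,\eta)\big)'-\langle\nabla_x\Psi_j,v_x'\rangle+\langle\nabla_\zeta\Psi_j,v'\rangle .$$

The middle term is $O(\delta\sqrt\Lambda)$. For $j\ge3$ the last term has the same bound and $\Psi_j=O(\delta^{3/2})$, so $A_j(\eta)\simeq0$.

For $j=2$, use

$$v'=-v-J^\dagger\nabla G(\bar z)+(k-J^\dagger H)\eta+O(\sqrt{\delta\Lambda}). \tag{3.6}$$

By Lemma 3.1, $\langle\nabla_\zeta\Psi,v'\rangle\simeq\Theta$, where $\Theta$ is the value at $\eta$ of

$$\mathsf M\big\langle\nabla_\zeta\Psi(\bar x,\zeta),(k-J^\dagger H)\zeta\big\rangle .$$

This quadratic form has bounded coefficients. For distinct $\sigma_j$ it equals $2k\Psi(\bar x,\zeta)$, by (3.5) and Lemma 2.3(iii). ∎

### 3.2 The Lyapunov Inequality and Convergence Rates

The total regularizing potential, at the guiding center and at $x^*$, is

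$$U=\tfrac\epsilon2\|Nx\|^2+\Psi(\bar x,\eta),\qquad U^*=\tfrac\epsilon2\|Nx^*\|^2+\Psi(x^*,\eta).$$

Fix $\lambda\in(\gamma,b)$.

**Lemma 3.3.** *There are $c_1,c_2>0$ such that $\mathcal E=\mathcal E_1+\mathcal E_2+c_1\|v\|^2+c_2\|\ell\|^2$ satisfies*

$$(\mathcal E+U)'+\lambda\mathcal E+bU\ \preceq\ bU^*+\tfrac{\epsilon'}2\|Nx\|^2-\Theta. \tag{3.7}$$

*Proof.* In this proof, $g_0$ and $\nabla g_0$ are evaluated at $\bar y$.

*Step 1: the dual energy.* From (3.2), $\Delta'=\langle\nabla g_0-\tilde p,q'\rangle-\Delta$. Using (3.1) and $\langle q,\tilde p\rangle=g_0+\phi-\Delta$, we find

$$\mathcal E_2'=\langle\nabla g_0-(1-b)\tilde p,\ \mu+\omega_y\rangle-bg_0-b\phi-2(1-b)\Delta .$$

Since $b<1$, Lemma 3.1(i) gives

$$\mathcal E_2'+b\mathcal E_2\preceq\langle\mu,\nabla g_0-(1-b)\tilde p\rangle. \tag{3.8}$$

*Step 2: the primal energy.* Let $T=\mathcal E_1-f_0(\bar x)$. The first equation in (2.5) gives

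$$T'+bT=-\frac{a-b}B\|w'\|^2-\langle h,w'+bw\rangle .$$

For $\xi\in\operatorname{ran}K^*$ we have $\langle\nabla f_0(\bar x),\xi\rangle=-\langle\mu,K\xi\rangle$. Therefore

$$\mathcal E_1'+b\mathcal E_1\le-\langle\rho,w'\rangle-\langle\mu,p'\rangle+b\big(f_0(\bar x)-\langle\nabla f_0(x),w\rangle\big)-\epsilon\langle x,w'+bw\rangle. \tag{3.9}$$

We compare $x$ with the rotating point $x^*+\eta_x$. Since $w=x-(x^*+\eta_x)-v_x$, convexity yields

$$\langle\nabla f_0(x),w\rangle\ge f_0(\bar x+\eta_x)-f_0(x^*+\eta_x)+\langle\mu,p\rangle-\langle\rho_x,v_x\rangle .$$

Expand both values of $f_0$ to second order in $\eta_x$. The remainders are $O(\delta^{3/2})$, so Lemma 3.1 gives

$$f_0(\bar x)-\langle\nabla f_0(x),w\rangle\preceq\Psi(x^*,\eta)-\Psi(\bar x,\eta)-\langle\mu,p\rangle .$$

Because $Nx=Nx^*+w$, we also have

$$\epsilon\langle x,w'+bw\rangle\ge\big(\tfrac\epsilon2\|Nx\|^2\big)'-\tfrac{\epsilon'}2\|Nx\|^2+\tfrac{b\epsilon}2\big(\|Nx\|^2-\|Nx^*\|^2\big).$$

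Finally, (3.1) and Lemma 3.1(i) give $\langle\mu,p'+bp\rangle\simeq\langle\mu,\nabla g_0-(1-b)p\rangle$. Insert these relations and Lemma 3.2 into (3.9), and add (3.8). The result is

$$(\mathcal E_1+\mathcal E_2+U)'+b(\mathcal E_1+\mathcal E_2+U)\preceq bU^*+\tfrac{\epsilon'}2\|Nx\|^2-\Theta+(1-b)\langle\mu,\ell\rangle. \tag{3.10}$$

*Step 3: the remaining variables.* Lemma 3.1(i) and (2.1) give $(\|\ell\|^2)'\simeq-2\|\ell\|^2$ and

$$(\|v\|^2)'\simeq-2\|v\|^2-2\langle v,J^\dagger\nabla G(\bar z)\rangle\le-\|v\|^2+C_1(\mathcal E_1+\mathcal E_2).$$

Choose $c_1$ with $c_1C_1\le(b-\lambda)/2$. Since $\|\mu\|^2\le C\mathcal E_1$, we can choose $c_2$ with

$$(1-b)\langle\mu,\ell\rangle\le\tfrac{b-\lambda}2\mathcal E_1+c_2\|\ell\|^2 .$$

Add the relations for $\|v\|^2$ and $\|\ell\|^2$ to (3.10) with weights $c_1$ and $c_2$. Since $\lambda<1$, this gives (3.7). ∎

**Theorem 3.1.** *Every trajectory of (GTRD) satisfies $\Lambda=O(\delta)$. In particular,*

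$$\mathcal L(x(t),y^*)-\mathcal L(x^*,y(t))=O(t^{-\nu}),$$

$$\|\nabla\mathcal L(x(t),y(t))\|+\|K(x(t)-x^*)\|+\|y(t)-y^*\|=O(t^{-\nu/2}).$$

*All cluster points lie in $\Omega$. The trajectory is bounded if $r\le2\kappa$ or if $\Omega$ is bounded.*

*Proof.* Write the negligible function in (3.7) as $\chi'+\chi_1$, and let $Y=\mathcal E+U-\chi$. Then

$$Y'+\lambda Y\le bU^*-(b-\lambda)U+\tfrac{\epsilon'}2\|Nx\|^2-\Theta+C\sqrt\delta\,\Lambda. \tag{3.11}$$

We have $\Lambda\le C(\delta+\mathcal E+U)$ and $\chi=o(\Lambda)$. Hence $\Lambda\le C(Y+\delta)$ for large $s$. Moreover, $U\ge0$, $\epsilon'\le0$ and $U^*+|\Theta|\le C\delta$. For large $s$, therefore,

$$(Y+\delta)'+(\lambda-C\sqrt\delta)(Y+\delta)\le C\delta .$$

Since $\lambda>\gamma$, Gronwall's lemma gives $Y+\delta=O(\delta)$, and so $\Lambda=O(\delta)$.

The rates follow from (2.1), (2.2), the identity $P(z-z^*)=v+\eta$, and the bound $G(z)\le2G(\bar z)+L\|\eta\|^2$. They imply that cluster points lie in $\Omega$.

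If $r\le2\kappa$, then $\epsilon=c\delta$ with $c>0$, so $Nx$ is bounded. If $X^*$ is bounded, the convex function $f_0(x)+\|K(x-x^*)\|$ has a nonempty bounded set of minimizers, so its sublevel sets are bounded. In both cases the trajectory is bounded. ∎

The next result provides the weights in (1.2).

**Proposition 3.2.** *Let $r\ge2\kappa$, and let the $\sigma_j$ be distinct. For every trajectory, the limits*

$$I_j=\lim_{t\to\infty}\frac{t^{2\alpha-2/\theta}}{\theta^2\sigma_j^2}\Big(\langle\dot x(t),u_j\rangle^2+\langle\dot y(t),\tilde u_j\rangle^2\Big) \tag{3.12}$$

*exist and are finite. More precisely, $e^{2ks}\|P_j\eta\|^2=I_j+O(e^{-ks})$.*

*Proof.* Here $\delta=e^{-2ks}$. By (2.5), (3.6), Lemma 3.1 and Lemma 2.3(iii),

$$(\|P_j\eta\|^2)'=-2\langle P_j\eta,v'\rangle\simeq-2k\|P_j\eta\|^2 .$$

Since $\Lambda=O(\delta)$, there is $\chi=O(e^{-3ks})$ such that $e^{2ks}(\|P_j\eta\|^2-\chi)$ has derivative $O(e^{-ks})$. This proves the last assertion. Formula (3.12) follows from $\eta=-\theta^{-1}t^{-\beta-1}J^\dagger\dot z$. ∎

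## 4 Strong Convergence of Trajectories

In this section the $\sigma_j$ are assumed distinct whenever $r\ge2\kappa$. For a given trajectory, define

$$R(x)=\begin{cases}\frac c2\|Nx\|^2,& r<2\kappa,\\[2pt] \frac c2\|Nx\|^2+S_I(x),& r=2\kappa,\\[2pt] S_I(x),& r>2\kappa,\end{cases}$$

with $I$ given by (3.12). One estimate covers all three cases.

**Lemma 4.1.** *Let $\vartheta=(\lambda-\gamma)/b\in(0,1)$. Every trajectory satisfies*

$$\vartheta\limsup_{t\to\infty}R(x(t))+(1-\vartheta)\liminf_{t\to\infty}R(x(t))\le\inf_{X^*}R. \tag{4.1}$$

*If the trajectory is bounded, then every cluster point of $x(t)$ minimizes $R$ over $X^*$, and $G(\bar z)+\|v\|^2=o(\delta)$.*

*Proof.* We first check that

$$\begin{gathered}
U^*=\delta\big(R(x^*)+o(1)\big),\qquad U\ge\delta\big(R(x)-o(1)\big),\\
\Theta-\tfrac{\epsilon'}2\|Nx\|^2\ge\gamma\delta\big(R(x)-o(1)\big).
\end{gathered}\tag{4.2}$$

Consider the Tikhonov terms. If $r\le2\kappa$, then $\epsilon=c\delta$ and $\epsilon'=-\gamma\epsilon$. If $r>2\kappa$, then $\epsilon=o(\delta)$, and the Tikhonov terms in the two inequalities are nonnegative and may be dropped.

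Now consider the curvature terms. If $r<2\kappa$, then $\Psi$ and $\Theta$ are $o(\delta)$ by Lemma 2.2. If $r\ge2\kappa$, then $\Theta=\gamma\Psi(\bar x,\eta)$, and (3.5) and Proposition 3.2 give $\Psi(\cdot,\eta)=\delta(S_I+o(1))$ uniformly on $\mathbb R^n$. Also $S_I(\bar x)-S_I(x)\to0$. This proves (4.2).

Insert (4.2) into (3.11) and use $\Lambda=O(\delta)$. We obtain

$$(Y/\delta)'+(\lambda-\gamma)\,Y/\delta\le bR(x^*)-(b-\lambda+\gamma)R(x)+o(1).$$

Moreover, $Y/\delta\ge\mathcal E/\delta+R(x)-o(1)$. Integrating the differential inequality and dividing by $b$ gives

$$\vartheta\limsup\big(\mathcal E/\delta+R(x)\big)+(1-\vartheta)\liminf R(x)\le R(x^*). \tag{4.3}$$

Neither $R$ nor $\vartheta$ depends on the choice of $x^*\in X^*$, and $\mathcal E\ge0$. This proves (4.1).

If the trajectory is bounded, Theorem 3.1 gives $\liminf R(x)\ge\inf_{X^*}R$. By (4.1), $R(x(t))\to\inf_{X^*}R$, so every cluster point is a minimizer. Taking such a point as $x^*$ in (4.3) gives $\mathcal E=o(\delta)$. The last assertion follows, since $G$ and $v$ do not depend on $x^*$. ∎

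### 4.1 Case $r<2\kappa$

**Theorem 4.1.** *If $r<2\kappa$, every trajectory of (GTRD) converges to $\operatorname{Proj}_\Omega0$, and*

$$\mathcal L(x(t),y^*)-\mathcal L(x^*,y(t))=o(t^{-r}).$$

*Proof.* By Theorem 3.1, the trajectory is bounded and $y(t)\to y^*$. On $X^*$, the function $R$ differs from $\frac c2\|x\|^2$ by a constant, so Lemma 4.1 gives the limit. Lemmas 2.2 and 4.1 give $G(z)\le2G(\bar z)+L\|\eta\|^2=o(\delta)$. ∎

### 4.2 Case $r\ge2\kappa$

**Theorem 4.2.** *Let $r\ge2\kappa$, and let $K$ have distinct singular values. Consider any trajectory of (GTRD), with weights $I$ given by (3.12). Then $y(t)\to y^*$, and the following statements hold.*

(i) *If $r=2\kappa$, then*

$$\lim_{t\to\infty}x(t)=\operatorname*{argmin}_{x\in X^*}\Big\{\frac c2\|x\|^2+S_I(x)\Big\}.$$

(ii) *Suppose that $r>2\kappa$ and the trajectory is bounded, which is automatic if $\Omega$ is bounded. Then $S_I$ attains its minimum on $X^*$, and*

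$$\operatorname{dist}\Big(x(t),\operatorname*{argmin}_{X^*}S_I\Big)\to0 .$$

*In particular, $x(t)$ converges if the minimizer is unique.*

(iii) *In both cases, $t^{2\kappa}\big(\langle x(t)-x^*,u_j\rangle^2+\langle y(t)-y^*,\tilde u_j\rangle^2\big)\to I_j$ for each $j$.*

*Proof.* In (i), the trajectory is bounded by Theorem 3.1. The displayed function is strongly convex on $X^*$ by Lemma 2.1, and it differs there from $R$ by a constant. Thus (i) and (ii) follow from Lemma 4.1. The same lemma gives $P(z-z^*)=\eta+o(t^{-\kappa})$, so (iii) follows from Proposition 3.2. ∎

### 4.3 Positivity of the Weights

The curvature penalty has an effect only when $I\ne0$. We show that this is the typical case. A trajectory with a vanishing weight must approach certain graphs at arbitrarily high exponential rates in $s$, whereas phase volume contracts at only a fixed exponential rate.

**Theorem 4.3.** *Let $r\ge2\kappa$, and let $K$ have distinct singular values. Then $I\ne0$ for Lebesgue-almost every initial condition. If $\sigma_1,\dots,\sigma_m$ are linearly independent over $\mathbb Q$, then all the $I_j$ are positive for almost every initial condition.*

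*Proof.* Let $\mathcal J\subset\{1,\dots,m\}$ be nonempty, and suppose that no $\sigma_j$ with $j\in\mathcal J$ is an integer combination of the $\sigma_i$ with $i\notin\mathcal J$. Let $Z$ be the set of initial conditions for which $I_j=0$ for all $j\in\mathcal J$. We prove that $Z$ is null. The two assertions follow by taking $\mathcal J$ to be the full set or a singleton. Note that $2k=\gamma<b$.

*Step 1: coordinates.* Put $\Pi=\sum_{j\in\mathcal J}P_j$, $\zeta=(P-\Pi)\eta$, $\pi=B^{-1/2}w'$ and $X=(w,\pi,v)$. Equations (2.5) take the form

$$X'=\sqrt B\,F(s,X,\eta),\qquad \eta'=-BJ\eta-V(s,X,\eta),$$

where

$$V=k\eta-v-J^\dagger h,\qquad F=\big(\pi,\ -(a+\tfrac b2)B^{-1/2}\pi-Nh,\ B^{-1/2}V\big).$$

Let $D$ be the set of $(s,X)$ with $s\ge0$ such that

$$\|w\|\le B,\qquad \|\pi\|+\|v\|+\|\nabla G(z^*+w+v)\|+\epsilon\|w\|\le1 .$$

By Theorem 3.1 and (3.4), every trajectory eventually stays in $D$ and has $\|\zeta\|\le1$. For $(s,X)\in D$ and bounded $\eta$, the functions $F$ and $V$ and each of their partial derivatives are bounded.

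*Step 2: an almost invariant graph.* Fix an integer $d\ge2$. Consider smooth functions $\Xi(s,X,\zeta)$ with values in $\Pi E$ that are polynomials of degree at most $d$ in $\zeta$. Define

$$\mathcal T\Xi=J\Xi-(\partial_\zeta\Xi)J\zeta,$$

$$\mathcal N[\Xi]=\Pi V+\partial_s\Xi+\sqrt B\,(\partial_X\Xi)F-(\partial_\zeta\Xi)(P-\Pi)V,$$

where $F$ and $V$ are evaluated at $\eta=\zeta+\Xi$. The operator $\mathcal T$ acts on a finite-dimensional space of polynomials in $\zeta$. Diagonalizing $J$ shows that its eigenvalues have the form

$$\mathrm i\Big(\pm\sigma_j+\sum_{i\notin\mathcal J}n_i\sigma_i\Big),\qquad j\in\mathcal J,\quad n_i\in\mathbb Z .$$

Hence $\mathcal T$ is invertible. Let $\mathcal N_d[\Xi]$ be the Taylor polynomial of degree $d$ of $\mathcal N[\Xi]$ at $\zeta=0$, and set

$$\Xi_0=0,\qquad \Xi_{i+1}=-B^{-1}\mathcal T^{-1}\mathcal N_d[\Xi_i].$$

Write $O_*$ for a bound that holds for a function and for each of its partial derivatives, uniformly on $D\times\{\|\zeta\|\le1\}$. If $\Xi,\tilde\Xi=O_*(B^{-1})$, the chain rule and the mean value formula give $\mathcal N_d[\Xi]=O_*(1)$ and

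$$\Xi-\tilde\Xi=O_*(B^{-\tau})\quad\Longrightarrow\quad \mathcal N_d[\Xi]-\mathcal N_d[\tilde\Xi]=O_*(B^{1/2-\tau}).$$

By induction, $\Xi_i=O_*(B^{-1})$ and $\Xi_{i+1}-\Xi_i=O_*(B^{-1-i/2})$. The function $\Xi=\Xi_d$ therefore satisfies

$$B\mathcal T\Xi+\mathcal N[\Xi]=O\big(B^{-d/2}+\|\zeta\|^{d+1}\big). \tag{4.4}$$

Along any trajectory, the right-hand side is $O(e^{-dks})$.

*Step 3: trajectories from $Z$ are close to the graph.* Let $\xi=\Pi\eta-\Xi(s,X,\zeta)$. Differentiation gives, for large $s$,

$$\xi'=-BJ\xi-B\mathcal T\Xi-\mathcal N[\Xi]-\Pi\big(V(s,X,\eta)-V(s,X,\eta-\xi)\big)+O(B^{-1/2}\|\xi\|).$$

On the segment from $\eta-\xi$ to $\eta$ we have $\partial_\eta V=k-J^\dagger H+o(1)$. By (4.4),

$$\xi'=-BJ\xi-k\xi+\Pi J^\dagger H\xi+o(\|\xi\|)+O(e^{-dks}).$$

The quadratic form $2\langle\Pi\,\cdot,J^\dagger H\,\cdot\rangle$ has mean zero by Lemma 2.3(iii), and $\|H'\|=o(B)$. Let $\chi$ be the function associated with this form by Lemma 2.3(ii), and put $\mathcal A=\|\xi\|^2-\chi$. Then $\mathcal A=(1+o(1))\|\xi\|^2$, and for large $s$,

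$$\mathcal A'=-(2k+o(1))\|\xi\|^2+O(e^{-dks}\|\xi\|)\ge-\tfrac52k\,\mathcal A-Ce^{-2dks}. \tag{4.5}$$

For a trajectory starting in $Z$, Proposition 3.2 gives $\|\Pi\eta\|^2=O(e^{-3ks})$. Also $\|\Xi\|^2=O(B^{-2})=O(e^{-4ks})$. Thus $e^{5ks/2}\mathcal A\to0$. Multiplying (4.5) by $e^{5ks/2}$ and integrating from $s$ to $\infty$ yields $\mathcal A=O(e^{-2dks})$. Consequently, for all sufficiently large $s$,

$$(s,X)\in D,\qquad \|\zeta\|\le1,\qquad \|\Pi\eta-\Xi(s,X,\zeta)\|\le e^{-(d-1)ks}. \tag{4.6}$$

*Step 4: volume.* Fix $s$. Since $\dim\Pi E\ge2$, Fubini's theorem shows that the states $(X,\eta)$ satisfying (4.6) occupy volume $O(B^{n-m}e^{-2(d-1)ks})$.

In the variables $(z,z')$, the vector field of (2.4) has divergence $-a(n+m)$, because $\operatorname{tr}J=0$. The affine map $(z,z')\mapsto(X,\eta)$ has determinant equal to a nonzero constant times $B^{-2m-(n-m)/2}$. By Liouville's formula, the set $Z_s$ of initial conditions satisfying (4.6) at time $s$ has volume

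$$O\big(e^{(C_0-2(d-1)k)s}\big),$$

where $C_0$ depends only on $a,b,n,m$. Choose $d$ so that the exponent is negative. Step 3 gives $Z\subset\liminf_{i\to\infty}Z_i$ along the integers, so $Z$ is null by Fatou's lemma. ∎

**Remark 4.1.** Suppose that $r=2\kappa$, or that $r>2\kappa$ and $\Omega$ is bounded. Theorems 4.2(iii) and 4.3 show that, for almost every initial condition, $\|K(x(t)-x^*)\|+\|y(t)-y^*\|$ has exact order $t^{-\kappa}$.

## 5 Examples

We give two examples in which the limits can be computed. Let $\psi:\mathbb R\to[0,\infty)$ be smooth and convex, with $\psi''$ compactly supported. Let its zero set $\mathcal C$ be $[-1,1]$ or $[-1,\infty)$. Take $n=2$, $m=1$, and

$$f(x)=\sqrt{(x_1+2)^2+x_2^2+\psi(x_1)^2}-(x_1+2),\qquad g=0,\qquad K=\begin{pmatrix}0&1\end{pmatrix}. \tag{5.1}$$

The function $f$ is convex, because $\psi$ is convex and nonnegative and the Euclidean norm is nondecreasing in a nonnegative coordinate. The map $x\mapsto(x_1+2,x_2,\psi(x_1))$ stays away from zero and has bounded derivatives of every positive order. Hence $f$ has the smoothness required in Assumption 2.1(a). Direct computation gives

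$$X^*=\mathcal C\times\{0\},\qquad y^*=0,\qquad S_I(x_1,0)=\frac{I_1}{4(x_1+2)}\quad(x_1\in\mathcal C).$$

The minimum-norm saddle point is the origin, which is also the saddle point of every regularized problem.

**Example 5.1 (A segment of saddle points).** Let $\mathcal C=[-1,1]$. Theorems 4.1–4.3 give the following limits of $(x_1,x_2,y)$.

| Regime | Initial conditions | Limit |
|---|---|---|
| $r<2\kappa$ | all | $(0,0,0)$ |
| $r=2\kappa$ | almost all | $(\min\{\tau,1\},0,0)$, where $\tau>0$ solves $4c\tau(\tau+2)^2=I_1$ |
| $r>2\kappa$ | almost all | $(1,0,0)$ |

In the last regime, the limit is a saddle point of maximal norm.

**Example 5.2 (A half-line of saddle points).** Let $\mathcal C=[-1,\infty)$ and $r>2\kappa$. Then $\inf_{X^*}S_I=0$, so (4.1) forces $S_I(x(t))\to0$. If $I_1>0$, then $S_I$ is positive on $X^*$, and the trajectory has no cluster point. By Theorem 4.3, $\|x(t)\|\to\infty$ for almost every initial condition, although the gap and the stationarity residual tend to zero.

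For instance, $\alpha=4$, $\beta=0$ and $\theta=2/9$ give $2\kappa=1$. In Example 5.2, every trajectory converges to the origin if $\epsilon(t)=t^{-1/2}$, while almost every trajectory tends to infinity if $\epsilon(t)=t^{-3/2}$. The second choice satisfies every hypothesis of [7, Corollary 4.1], the selection result for problems solved by the origin, except $(\mathcal K_1)$.

Theorem 4.1 and Example 5.1 give an exact criterion.

**Corollary 5.1.** *Let the coefficients satisfy Assumption 2.1(b). All trajectories of (GTRD) converge to the minimum-norm saddle point, for every problem satisfying Assumption 2.1(a), if and only if*

$$r<2\Big(\alpha+\beta+1-\frac1\theta\Big).$$

## 6 Conclusion

When $(\mathcal K_1)$ fails, the system (GTRD) contains two regularizers: the Tikhonov term of size $t^{-r}$, and a curvature penalty of size $t^{-2\kappa}$ generated by the trajectory's own rotation. The one that decays more slowly governs the selection, and at equal rates their sum does. The extrapolation parameter thus affects which solution is computed.

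Our proofs use power-law coefficients, smooth data and a coupling of full rank. The description for $r\ge2\kappa$ also uses distinct singular values. We have not treated rank-deficient couplings, or repeated singular values in that regime. It also remains open whether bounded trajectories converge when $r>2\kappa$ and $S_I$ has several minimizers on $X^*$.
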